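\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\ep}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PS}{\mathsf{PSPACE}}
\newcommand{\NL}{\mathsf{NSPACE}(n)}
\newcommand{\acc}{\mathrm{acc}}

\begin{document}

\title[Convergence barriers for polynomial optimal control problems]
{Convergence barriers for the discontinuous Galerkin method and all other algorithms for polynomial optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49M25, 65L60, 65Y20, 68Q17, 03D78}

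\begin{abstract}
We ask how fast the discontinuous Galerkin method, or any other algorithm, can converge for optimal control problems of ordinary differential equations with box constraints and polynomial data in a fixed dimension. We construct one nonconvex control-affine problem such that every computable number in $[0,1]$ is, for some rational initial state, a coordinate of the final state reached by the unique optimal control, which is bang-bang. Hence, for every computable rate, there is an initial state at which no algorithm approximates the optimal control at that rate. The same holds for a second problem, where the optimal control has bounded variation, and for a third, where the second variation is coercive. We then consider the optimal value, with bounds on the work that are uniform in the initial state. For one nonconvex linear-quadratic problem, an exponentially convergent algorithm exists if and only if $\PP=\PS$. For a compact family of convex linear-quadratic problems with four states and five controls, none exists uniformly over the family unless $\PP=\NP$.
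\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

This paper is about the best convergence rate that a numerical method can guarantee for the following optimal control problem (OCP):
\begin{equation}\label{ocp1}
\mbox{Minimize } j(u):=\int_0^1 g(t,x(t),u(t))\,dt
\end{equation}
subject to
\begin{equation}\label{ocp2}
\left\{\begin{aligned}
x'(t)&=f(t,x(t),u(t))\quad\mbox{for a.e. } t\in I:=(0,1),\\
x(0)&=x_0,\qquad u\in\U_{ad}.
\end{aligned}\right.
\end{equation}
The state $x$ takes values in $\R^d$, and $\U_{ad}$ consists of the measurable functions with values in a box $U\subset\R^m$. The optimal value is denoted by $j_*(x_0):=\inf_{u\in\U_{ad}}j(u)$.

For the discontinuous Galerkin (DG) method of degree $r$, Choi and Choi \cite{CC} give an $L^2$ error estimate of order $\min\{r+1,k_1,k_2\}$ for the control, where $k_1$ and $k_2$ measure the smoothness of the state and of the adjoint state. They make two hypotheses on the optimal control $\bar u$:
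\begin{enumerate}
\item[(H1)] $j''(\bar u)(v,v)\ge\gamma\|v\|_{L^2(I)}^2$ for some $\gamma>0$ and all $v\in L^\infty(I;\R^m)$;
\item[(H2)] the total variation of $\bar u$ is finite.
\end{enumerate}
Under coercivity and smoothness assumptions, $hp$ collocation converges exponentially in the degree \cite{HHMRW}. For bang-bang and singular controls, error estimates are known under growth conditions or assumptions on the switching structure \cite{AFS,Fel,SV}. Approximations that allow measurable controls are studied in \cite{GK,Vel}. The work \cite{CC} was motivated by the mesh refinement method of Henriques et al.\ \cite{HLE}, which aims to recover high accuracy for discontinuous controls. The methods in \cite{AHR,NKVN,PR} have the same aim.

Behind these methods lies a natural question. If the data are as good as possible, can a sufficiently clever method always recover high order, or exponential, convergence? For polynomial data in a fixed dimension the answer is yes for two neighboring problems. One can compute $n$ digits in time polynomial in $n$, both for a bounded solution of an initial value problem on $[0,1]$ \cite{PG} and for the minimum of a polynomial over a box \cite{Ren}. Optimal controls may switch infinitely often, see \cite{Agr,CGPT}, and for $C^\infty$ data they can be arbitrary measurable functions \cite{Sus}. Irregularity alone does not settle the question, however. It can only exclude particular ways of representing the control, and the semi-discrete scheme of \cite{CC} does not discretize the control at all.

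In this paper, we give negative answers that apply to all algorithms. For the optimal control the answer is unconditional. There is a single polynomial problem for which no computable rate is valid at all rational initial states with a unique optimal control, even if the algorithm and the constants may depend on the initial state. Neither (H1) alone nor (H2) alone changes this. For the optimal value, some algebraic rate is always attainable, and we identify exactly what more would require. Exponential convergence for all polynomial problems, uniformly in the initial state, is equivalent to $\PP=\PS$. Arbitrarily high order is equivalent to a subexponential simulation of nondeterministic linear space. Finally, unless $\PP=\NP$, uniform exponential convergence already fails on an explicit family of convex problems in $\R^4$.

The closest earlier results come from complexity theory. Kawamura \cite{Kaw} proved that initial value problems with Lipschitz, polynomial time computable right-hand sides can be $\PS$-complete. Ko and Friedman showed that the unique zero of a polynomial time computable function can be arbitrarily hard to compute, see \cite{Ko}. In both results the computation is written into a non-analytic function, and both phenomena disappear for polynomials. Lower bounds for dynamic programming with Lipschitz data given by an oracle are proved in \cite{CT}. For hardness results in which the dimension grows or the time horizon is unbounded, see \cite{BT,BDJB}. Our constructions borrow two known ideas: simulating a machine by piecewise constant derivatives \cite{AMP}, and shrinking its steps so that infinitely many fit into a finite time \cite{AM}. In those works the switching is prescribed by a discontinuous vector field. Here all data are polynomial, there are no state constraints, and the switching is forced by optimality.

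Our results concern the worst case and global optimality, and they say nothing about generic problems. Except in the convex case, the dimensions are fixed but large, and we do not try to reduce them. The results on the optimal value do not exclude fast convergence with constants that are unbounded as the initial state or the coefficients vary.

\begin{defn}
We call \eqref{ocp1}--\eqref{ocp2} a \emph{polynomial problem} if $f$ and $g$ are polynomials with rational coefficients, $U$ has rational vertices, and the trajectories with $x_0\in[-1,1]^d$ exist on $[0,1]$ and are uniformly bounded. The initial state $x_0\in[-1,1]^d$ is not regarded as part of the problem. The problem is \emph{control-affine} if $f$ and $g$ are affine in $u$.
\end{defn}

Controls that agree almost everywhere are identified. An algorithm is a Turing machine, and its \emph{work} is its number of steps. A real number is \emph{computable} if some algorithm, given $n$, returns it with error at most $2^{-n}$. We write $\NL$ for the class of languages over $\{0,1\}$ accepted in nondeterministic linear space. This class is contained in $\PS$, it contains a $\PS$-complete language, and each of its members is decidable in time $2^{O(n)}$, see \cite{Sip}.

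Section \ref{sec-2} recalls the DG method and states the main results. Section \ref{sec-3} constructs a linear system whose switchings carry out an infinite computation, and Section \ref{sec-4} deduces the results on the optimal control. Section \ref{sec-5} contains a stability estimate for computations of finite length. Sections \ref{sec-6} and \ref{sec-7} treat the optimal value in the general case and in the convex case. Two auxiliary lemmas are proved in Appendices \ref{app-a} and \ref{app-b}.

\section{DG formulation and main results}\label{sec-2}

Divide $I$ into $N$ intervals $I_n=(t_{n-1},t_n)$ of length $h=1/N$, and let $X_h^r$ be the space of $\R^d$-valued functions that are polynomials of degree at most $r$ on each $I_n$. The DG state $x_h\in X_h^r$ of a control $u$ is defined by
\[
\sum_{n=1}^N\int_{I_n}\big(x_h'-f(t,x_h,u)\big)\cdot\varphi\,dt+\sum_{n=0}^{N-1}\big(x_h(t_n^+)-x_h(t_n^-)\big)\cdot\varphi(t_n^+)=0\quad\forall\,\varphi\in X_h^r,
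\]
with $x_h(0^-):=x_0$. In all our examples $f$ is independent of $x$, so $x_h$ exists and is unique. The fully discrete problem is
\begin{equation}\label{dg}
\min\Big\{\int_0^1g(t,x_h,u_h)\,dt~:~u_h\in\U_{ad}\mbox{ is a polynomial of degree}\le r\mbox{ on each }I_n\Big\}.
\end{equation}

The first main result describes the numbers that occur in the solutions of polynomial problems.

\begin{thm}\label{thm-1}
There are three polynomial problems {\rm(A)}, {\rm(B)}, {\rm(C)} with the following property. For each of them and every computable $\alpha\in[0,1]$, there is a rational initial state for which the optimal control $\bar u$ exists, is unique, and has a state satisfying $\bar x_1(1)=\alpha$. Moreover, for these initial states:
\begin{enumerate}
\item[\rm(A)] $f=Bu$ with a constant matrix $B$, and $g$ is cubic and affine in $u$. The control $\bar u$ is bang-bang, and its switching times $t_1<t_2<\cdots$ satisfy $1-t_i\le Cq^i$ for some $C>0$ and $q<1$.
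\item[\rm(B)] $f=Bu$, $g$ is quartic and affine in $u$, and $\bar u$ satisfies {\rm(H2)}.
\item[\rm(C)] The control is scalar, $f$ depends only on $u$, and $\bar u$ satisfies {\rm(H1)} with $\gamma=1$.
\end{enumerate}
Conversely, if a control-affine polynomial problem with a rational initial state has a unique optimal control, then every coordinate of $\bar x(1)$ is computable.
\end{thm}

\begin{cor}\label{cor-1}
Consider any one of the problems {\rm(A)}, {\rm(B)}, {\rm(C)}.
\begin{enumerate}[\rm(i)]
\item For every computable $\Phi:\N\to\N$ there is an initial state as in Theorem \ref{thm-1} with the following property. Every algorithm that, given $n$, returns $\bar x_1(1)$ with error at most $2^{-n}$ has work greater than $\Phi(n)$ for all large $n$. The same is true of every algorithm that lists the rational breakpoints and coefficients of a piecewise polynomial $u_n\in\U_{ad}$ with $\|u_n-\bar u\|_{L^2(I)}\le2^{-n}$.
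\item For every computable sequence of positive rationals $\omega_N\to0$ there is an initial state as in Theorem \ref{thm-1} such that, for every degree $r$,
\[
\limsup_{N\to\infty}\ \omega_N^{-1}\max_{\bar u_h}\|\bar u_h-\bar u\|_{L^2(I)}=\infty,
\]
where $\bar u_h$ ranges over the global minimizers of \eqref{dg}.
\end{enumerate}
\end{cor}

Part (i) covers adaptive meshes, variable degrees and indirect methods. Note that in problem (A) there are step functions with $N$ pieces at distance $O(q^{N/2})$ from $\bar u$. Thus the obstruction cannot be seen by approximation theory.

We next turn to the optimal value, which is a Lipschitz function of $x_0$.

\begin{defn}
A \emph{value algorithm} receives $n\in\N$ and $x_0\in[-1,1]^d\cap2^{-n}\Z^d$, and returns $j_*(x_0)$ with error at most $2^{-n}$. Let $W(n)$ be its largest work over these $x_0$. The algorithm has \emph{order} $p>0$ if $W(n)=O(2^{n/p})$. It is \emph{exponentially convergent} if $W(n)=n^{O(1)}$.
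\end{defn}

In terms of the work, these conditions say that the error is $O(W^{-p})$ and $O(\exp(-cW^\beta))$ for some $c,\beta>0$, respectively.

\begin{thm}\label{thm-2}
Every polynomial problem has a value algorithm of some positive order. Moreover, there is a polynomial problem {\rm(D)} with $f=Bu$ and a time-independent quadratic $g$ such that the following hold.
\begin{enumerate}[\rm(i)]
\item If {\rm(D)} has an exponentially convergent value algorithm, then $\PP=\PS$. If $\PP=\PS$, then every polynomial problem has one.
\item Suppose that, for {\rm(D)} and all $n,x_0$ as above,
\[
\big|j_*(x_0)-\min_{\sigma}J(n,x_0,\sigma)\big|\le2^{-n},
\]
where $\sigma$ ranges over the bit strings whose length is a given polynomial in $n$, and the rational number $J(n,x_0,\sigma)$ is computable with work $n^{O(1)}$. Then $\NP=\PS$.
\end{enumerate}
One may also take $g$ in {\rm(D)} cubic and affine in $u$. Finally:
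\begin{enumerate}
\item[\rm(iii)] All polynomial problems have value algorithms of every order if and only if every language in $\NL$ is decidable in time $O(2^{\delta n})$ for every $\delta>0$.
\end{enumerate}
\end{thm}

In (ii) one should think of $\sigma$ as a mesh together with the coefficients of a discrete solution, and of $J$ as the discrete cost. So the barrier remains even if the best mesh and a global discrete minimizer are supplied for free.

The last result concerns convex problems. Let $x=(x_1,x_2)\in\mathbb{C}^2\simeq\R^4$ and $u=(u_1,u_2,v)$, where $v\in[0,1]$ and the real and imaginary parts of $u_1,u_2$ lie in $[-1,1]$. Consider
\begin{equation}\label{cvx}
x_l'=u_l,\qquad g=\sum_{l=1}^2\big|\ep u_l-i(\mu_l+\nu_lt)x_l\big|^2+\big(\operatorname{Re}(x_1+x_2)+v-\vartheta\big)^2+\gamma|u|^2,
\end{equation}
with parameters $\ep,\mu_l,\nu_l,\vartheta,\gamma\in[0,1]$. Here $g$ is jointly convex in $(x,u)$.

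\begin{thm}\label{thm-3}
Suppose that an algorithm, given $n$ and parameters and an initial state with entries in $2^{-n}\Z$, returns the optimal value of \eqref{cvx} with error at most $2^{-n}$ and work $n^{O(1)}$. Then $\PP=\NP$. This remains true if the algorithm is only required to treat $\gamma=2^{-n}$, in which case {\rm(H1)} and {\rm(H2)} both hold.
\end{thm}

In particular, unless $\PP=\NP$, the work cannot be polynomial in the number of digits and in $\log(1/\gamma)$.

\section{Switching systems}\label{sec-3}

In this section we construct the dynamics for Theorem \ref{thm-1}. The idea is that the control first guesses a real number. It then checks the digits of the guess one after another, on smaller and smaller scales.

\subsection{An automaton that checks a real number}

An \emph{automaton} consists of a finite set $S$, an element $s_0\in S$, and a finite set $\mathcal T$ of transitions $\tau=(s,A,a,s')$. Here $s,s'\in S$, $s'\notin\{s,s_0\}$, $A\in\Q^{k\times k}$ and $a\in\Q^k$. A \emph{run} from $\zeta^0\in\R^k$ is an infinite sequence of transitions $(s_n,A_n,a_n,s_{n+1})$, $n\ge0$, beginning at $s_0$, such that $\zeta^0$ and all the vectors $\zeta^{n+1}=A_n\zeta^n+a_n$ have nonnegative entries. Put
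\[
\zeta(\beta,c):=(\beta,\,2-2\beta,\,0,\,c,\,0,\dots,0).
\]

\begin{lem}\label{lem-aut}
There is an automaton with the following property. For every computable $\alpha\in[0,1]$ there are an integer $c\ge0$ and $\beta^*\in[0,1]$ such that
\[
\alpha-\frac{\beta^*}{c+3}\in\Q\cap[0,1],
\]
and a run from $\zeta(\beta,c)$ exists if and only if $\beta=\beta^*$. This run is unique, and $|\zeta^n|_1\le c+n+2$.
\end{lem}

\begin{proof}
Consider the following program with input $c$. If $c=0$, it prints zeros forever. If $c\ge1$ is the index of an algorithm approximating an irrational number $\alpha$, it prints the binary digits of the fractional part of $(c+3)\alpha$. This is possible because each digit of an irrational number is determined by a sufficiently accurate approximation. For rational $\alpha$ we take $c=0$ and $\beta^*=0$. For irrational $\alpha$ we take an index $c\ge1$ of $\alpha$, and let $\beta^*$ be that fractional part.

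The program can be run on a deterministic counter machine \cite{Min}. Such a machine has finitely many states and nonnegative integer counters, and three kinds of instructions: increase a counter; branch according to whether a counter is zero, decreasing it if it is not; print a digit. We store the counters in $\zeta_4,\dots,\zeta_k$, with the input in $\zeta_4$, and translate the instructions as follows.
\begin{itemize}
\item An increase becomes the transition $\zeta_i\mapsto\zeta_i+1$.
\item A branching becomes two transitions. The zero branch replaces $\zeta_3$ by $-\zeta_i$, and the other replaces $\zeta_i$ by $\zeta_i-1$. Only the correct branch keeps the entries nonnegative, and it leaves $\zeta_3=0$.
\item Printing $b\in\{0,1\}$ becomes $\zeta_1\mapsto2\zeta_1-b$, $\zeta_2\mapsto2\zeta_2-2(1-b)$.
\end{itemize}
Inserting extra states with identity transitions gives $s'\notin\{s,s_0\}$.

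A run must follow the computation of the machine. The relation $2\zeta_1+\zeta_2=2$ is preserved, so $\zeta_1,\zeta_2\ge0$ means $\zeta_1\in[0,1]$. After the digits $b_1,\dots,b_l$ have been printed, we have $\zeta_1=2^l(\beta-\sum_{i\le l}b_i2^{-i})$. This lies in $[0,1]$ for all $l$ if and only if $\beta=\beta^*$. The last bound holds because $\zeta_1+\zeta_2\le2$ and each transition increases the sum of the counters by at most one.
\end{proof}

\subsection{Realization by constant directions}

Fix this automaton. Let $\xi$ be a vector with \emph{token coordinates} $p_v$, $v\in S\cup\mathcal T$, and \emph{register coordinates} $z_{s,i}$, $s\in S$, $1\le i\le k$. The corresponding unit vectors are $P_v$ and $Z_{s,i}$. We write $Z_s\zeta=\sum_i\zeta_iZ_{s,i}$, and $\ell(\xi)$ for the sum of all coordinates of $\xi$.

We define a finite set $E$ of \emph{moves}. Each move has a direction and a \emph{guard}, which is a set of coordinates that must vanish while the move is used. There is one move $*$, and there are $k+2$ moves for each transition $\tau=(s,A,a,s')$. In the following table $1\le i\le k$, and $A^i$ is the $i$th column of $A$.
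\[
\begin{array}{c|l|l}
\mbox{move}&\mbox{direction}&\mbox{guard}\\ \hline
*&Z_{s_0,1}-2Z_{s_0,2}&p_v\ (v\ne s_0)\\
(\tau,0)&-P_s+\frac12P_\tau&p_v\ (v\ne s,\tau)\\
(\tau,i)&-Z_{s,i}+\theta Z_{s'}A^i&p_v\ (v\ne\tau),\quad z_{s,l}\ (l<i)\\
(\tau,k+1)&-\frac12P_\tau+\theta(P_{s'}+Z_{s'}a)&p_v\ (v\ne\tau,s'),\quad z_{s,l}\ (l\le k)
\end{array}
\]
The rational number $\theta\in(0,1)$ is chosen so small that $\ell$ is negative on every direction. Let $b_e$ be the positive multiple of the direction of $e$ for which $\ell(b_e)=-1$. Let $q_e(\xi)$ be the sum of the squares of the coordinates in the guard of $e$. With $c$ from Lemma \ref{lem-aut} and $\ep_0=1/(c+3)$, consider
\begin{equation}\label{sys}
\xi'=\sum_{e\in E}u_eb_e,\qquad\xi(0)=\xi_0:=\ep_0\big(P_{s_0}+Z_{s_0}\zeta(0,c)\big).
\end{equation}
Note that $\ell(\xi_0)=1$.

\begin{defn}
A measurable $u:I\to[0,1]^E$ is \emph{faithful} if $\xi(1)=0$ and, almost everywhere, $\sum_eu_e=1$ and $u_eq_e(\xi)=0$ for all $e$.
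\end{defn}

The definition allows several moves to be used at the same time, and it imposes no regularity on $u$.

\begin{lem}\label{lem-faith}
There is exactly one faithful control $\hat u$. Its values are coordinate unit vectors, its switching times satisfy $1-t_i\le Cq^i$ with $q<1$, and $\int_0^1\hat u_*\,dt=\ep_0\beta^*$.
\end{lem}

\begin{proof}
Regard the moves $(\tau,0)$ and $(\tau,k+1)$ as arrows $s\to\tau$ and $\tau\to s'$ of a graph with vertex set $S\cup\mathcal T$. Since $s\ne s'$, two vertices are joined by at most one arrow. The other moves do not change the token coordinates. We say that $*$ is attached to $s_0$, and that $(\tau,1),\dots,(\tau,k)$ are attached to $\tau$. Let $u$ be faithful.

\emph{Step 1.} Suppose that at some time $T_0<1$ we have $p_v>0$, while all other token coordinates vanish. We claim that there are times $T_0\le T_1<T_2<1$ and an arrow $v\to w$ with the following properties. Only moves attached to $v$ are used on $(T_0,T_1)$, only this arrow is used on $(T_1,T_2)$, and at time $T_2$ the only nonzero token coordinate is $p_w>0$.

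Let $T_1$ be the largest time such that $p$ is constant on $[T_0,T_1]$, and let $T_2$ be the first later time with $p_v=0$. Since $\xi(1)=0$, we have $T_1<T_2\le1$. On $(T_0,T_2)$ the guards allow only moves attached to $v$ and arrows incident to $v$. Hence each $p_w$ with $w\ne v$ is changed by at most one move, and $|p_w|$ is a positive multiple of the total amount of that move used since $T_0$. In particular, no arrow is used on $(T_0,T_1)$, each $|p_w|$ is nondecreasing, and at every time in $(T_1,T_2)$ some $p_w$ with $w\ne v$ is nonzero.

Three token coordinates cannot be nonzero at once, since no move would be allowed near such a time, contrary to $\sum_eu_e=1$. Thus one and the same $p_w$ is nonzero throughout $(T_1,T_2)$, and only the arrow between $v$ and $w$ is allowed there. As $p_v$ reaches zero, this arrow leaves $v$. Then $p_w(T_2)>0$, which also gives $T_2<1$.

\emph{Step 2.} Apply Step 1 at time $0$. The move $*$ is used for a time $\ep_0\beta$ with some $\beta\ge0$, which leads to $\ep_0(P_{s_0}+Z_{s_0}\zeta(\beta,c))$.

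Now suppose that an arrow $s\to\tau$, with $\tau=(s,A,a,s')$, starts to be used at the point $\ep(P_s+Z_s\zeta)$, where $\ep>0$. It leads to $\ep(\frac12P_\tau+Z_s\zeta)$. Apply Step 1 at $\tau$. The only arrow leaving $\tau$ is $(\tau,k+1)$, and its guard forces $z_{s,i}(T_1)=0$ for all $i$. On $(T_0,T_1)$ the coordinate $z_{s,i}$ is changed only by $(\tau,i)$, which decreases it. Therefore $\zeta\ge0$. Moreover, $(\tau,i)$ is used only while $z_{s,i}>0$ and, by its guard, $z_{s,l}=0$ for $l<i$. So the registers are emptied one at a time, in increasing order of $i$. After the arrow $(\tau,k+1)$ we arrive at
\[
\theta\ep\big(P_{s'}+Z_{s'}(A\zeta+a)\big).
\]
No move is attached to $s'$, so the next arrow starts at once.

\emph{Step 3.} By induction we obtain a run from $\zeta(\beta,c)$. By Lemma \ref{lem-aut}, $\beta=\beta^*$ and the run is uniquely determined. Since $\ell(\xi(t))=1-t$, the $n$th transition starts at the time $t$ given by
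\[
1-t=\ep_0\theta^n(1+|\zeta^n|_1)\le(n+1)\theta^n.
\]
These times tend to $1$, so $u$ is determined on all of $I$. Each transition contributes at most $k+2$ switchings, which gives the bound on $1-t_i$. Conversely, the control just described satisfies the guards, and its state tends to $0$ as $t\to1$. Hence it is faithful.
\end{proof}

\section{Non-convergence results for the optimal control}\label{sec-4}

\begin{proof}[Proof of Theorem \ref{thm-1}]
The state is $x=(y,\xi)$, with the rational initial value $(\alpha-\ep_0\beta^*,\xi_0)\in[0,1]^d$.

\emph{Problem} (A). Let $U=[0,1]^E$ and $y'=u_*$, let $\xi$ solve \eqref{sys}, and put
\begin{equation}\label{costA}
g=\sum_eu_eq_e(\xi)+\big(\ell(\xi)-(1-t)\big)^2+2\,\xi\cdot\sum_eu_eb_e.
\end{equation}
The last term is the derivative of $|\xi|^2$. Therefore
\[
j(u)+|\xi_0|^2=\int_0^1\Big(\sum_eu_eq_e(\xi)+\big(\ell(\xi)-(1-t)\big)^2\Big)dt+|\xi(1)|^2\ge0.
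\]
Since $\ell(\xi)'=-\sum_eu_e$, equality holds exactly when $u$ is faithful. By Lemma \ref{lem-faith}, $\hat u$ is the unique optimal control, it has the stated structure, and $y(1)=\alpha$.

\emph{Problem} (B). Keep the dynamics, let $U=[0,2]^E$, and replace $1-t$ by $(1-t)^2$ in \eqref{costA}. Now $j(u)=-|\xi_0|^2$ exactly when the guards are respected, $\sum_eu_e=2(1-t)$ and $\xi(1)=0$. A change of time shows that the only such control is
\[
\bar u(t)=2(1-t)\,\hat u\big(1-(1-t)^2\big).
\]
Its jumps have sizes $2\sqrt2\,(1-t_i)^{1/2}$, which are summable, and between the jumps $|\bar u'|=2$. Thus (H2) holds, and again $y(1)=\alpha$.

\emph{Problem} (C). Identify $E$ with $\{1,\dots,|E|\}$, and let $U=[0,|E|+1]$. Let $L_e$ be the Lagrange basis polynomials for these nodes, and let $\Pi(u)=\prod_e(u-e)$. Take $y'=L_*(u)$, $\xi'=\sum_eL_e(u)b_e$, and
\[
g=\sum_eL_e(u)^2q_e(\xi)+\big(\ell(\xi)-(1-t)\big)^2+2\,\xi\cdot\sum_eL_e(u)b_e+K\Pi(u)^2
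\]
with an integer $K\ge1$. As before, $j(u)\ge-|\xi_0|^2$. Equality holds exactly when $u$ takes values in $E$ and $(L_e(u))_e$ is faithful. So the optimal control is unique and independent of $K$, and $y(1)=\alpha$.

Let $j_0$ be the functional with $K=0$. The first and second derivatives of the state in a direction $v$ are bounded in $L^\infty(I)$ by $C\|v\|_{L^2(I)}$ and $C\|v\|_{L^2(I)}^2$. Hence $|j_0''(\bar u)(v,v)|\le C_0\|v\|_{L^2(I)}^2$, with $C_0$ independent of $K$ and of $x_0$. Since $\Pi(\bar u)=0$ and $|\Pi'(\bar u)|\ge1$, we get
\[
j''(\bar u)(v,v)\ge(2K-C_0)\|v\|_{L^2(I)}^2.
\]
It suffices to fix $K$ with $2K\ge C_0+1$.

\emph{The converse.} Let the integer $M\ge1$ bound the trajectories, fix a coordinate $i$, and set
\[
w(a)=\min_{u\in\U_{ad}}\big\{j(u)+(x_i(1)-Ma)^2\big\},\qquad a\in[-1,1].
\]
The minimum is attained, because for a control-affine problem the expression in braces is weak-$*$ continuous on $\U_{ad}$. It follows that $a^*=\bar x_i(1)/M$ is the only minimizer of $w$.

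The function $w$ is Lipschitz. If we treat $a$ as a constant state and write the terminal term as the integral of its derivative, Lemma \ref{lem-upper} shows that $w$ can be evaluated to any accuracy. Evaluate it with error $2^{-n}$ on the grid $2^{-n}\Z\cap[-1,1]$, and keep the points whose computed value is within $C2^{-n}$ of the smallest one. For a suitable fixed $C$, the grid point nearest to $a^*$ is always kept. By uniqueness and compactness, the diameter of the set of kept points tends to zero. Increasing $n$ until this diameter and $2^{-n}$ are small enough, we compute $a^*$ to any prescribed accuracy.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-1}]
(i) We use Rabin's theorem \cite{Rab,Blum}. It states that for every computable $\Psi$ there is a computable $\chi:\N\to\{0,1\}$ such that every algorithm for $\chi$ has work greater than $\Psi(l)$ for all large inputs $l$. Take
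\[
\Psi(l)=2^{\,l+\Phi(3l)+\Phi(3l+1)+\Phi(3l+2)},\qquad\alpha=\sum_{l\ge1}\chi(l)4^{-l},
\]
and the initial state given by Theorem \ref{thm-1}. The fractional part of $4^l\alpha$ lies in $[0,1/3]$. So if $|\tilde\alpha-\alpha|\le4^{-l-1}$, then $\chi(l)$ is the residue of $\lfloor4^l\tilde\alpha+1/4\rfloor$ modulo $4$.

Let $Y(u)$ be the value of $y(1)$ for the control $u$. Then $|Y(u)-\alpha|\le C\|u-\bar u\|_{L^2(I)}$ on $\U_{ad}$. For piecewise polynomial $u$, the number $Y(u)$ can be found exactly in time polynomial in the length of the description of $u$. Thus an algorithm of either kind yields $\alpha$ with error at most $C2^{-n}$.

To compute $\chi(l)$, run this algorithm in parallel on $n=3l,3l+1,3l+2$, and use the first answer. This is correct for large $l$, and the remaining values can be stored in a table. If the work were at most $\Phi(n)$ for infinitely many $n$, then for infinitely many $l$ we would obtain $\chi(l)$ with work polynomial in $\log\Psi(l)$. This contradicts the choice of $\chi$.

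(ii) Let $N(n)$ be the least $N\ge n$ with $\omega_N\le4^{-n}$, and let $\Phi_0(n)$ be the work of a fixed algorithm for finding it. Choose the initial state by (i) with
\[
\Phi(n)=2^{\,\Phi_0(n)+2^{N(n)^2}}.
\]
Suppose that the limit superior is finite for some $r$. Then, for large $n$, every minimizer of \eqref{dg} with $N=N(n)$ satisfies $|Y(\bar u_h)-\alpha|\le2^{-n-1}$.

For rational $\lambda$ with $O(n)$ digits, the statement that some minimizer satisfies $Y(\bar u_h)\le\lambda$ is a first order sentence about real numbers. It has $O(N)$ variables, polynomials of bounded degree, and length $N^{O(1)}$. Such a sentence can be decided with work $2^{2^{O(N)}}$ \cite{Col}. Bisection in $\lambda$ therefore gives $\alpha$ with error at most $2^{-n}$, and with work less than $\Phi(n)$, for all large $n$. This contradicts (i).
\end{proof}

\section{Stability analysis}\label{sec-5}

For the optimal value we have to consider controls that violate the guards slightly. The point of this section is that the resulting errors add up along a computation, and are not amplified from step to step.

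A \emph{counter graph} is a finite directed graph $(Q,E)$ without loops, in which two vertices are joined by at most one edge. Each edge $e$ carries a vector $\delta_e\in\{-1,0,1\}^k$ and a set $\mathcal Z_e\subset\{1,\dots,k\}$ of indices at which $\delta_e$ vanishes. There is an initial edge $e_{\rm in}$ with $\delta_{e_{\rm in}}=0$ and $\mathcal Z_{e_{\rm in}}=\emptyset$. There is also a vertex $\acc$, whose only incident edge is an incoming edge $e_\acc\ne e_{\rm in}$.

We say that $c\in\Z^k$ is \emph{accepted} if there is a directed walk $e_0=e_{\rm in},e_1,\dots,e_R=e_\acc$ such that, for every $n$, the vector $c^n:=c+\sum_{l<n}\delta_{e_l}$ vanishes at the indices in $\mathcal Z_{e_n}$. For a word $w\in\{0,1\}^*$, let $c(w)$ be the vector whose first entry has the binary expansion $1w$ and whose other entries are zero.

\begin{lem}\label{lem-count}
For every $L\in\NL$ there are a counter graph and $\kappa\in\N$ such that $w\in L$ if and only if $c(w)$ is accepted. In that case the walk can be chosen with $R+1+|c(w)|\le2^{\kappa(|w|+1)}$.
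\end{lem}

\begin{proof}
See Appendix \ref{app-b}.
\end{proof}

For an edge $e$ from $a$ to $b$ we write $\Delta_e=P_b-P_a\in\R^Q$, where $P_v$ are the unit vectors. Consider
\begin{equation}\label{sys2}
p'=\sum_eu_e\Delta_e,\qquad z'=\sum_eu_e\delta_e,\qquad q_e(p,z):=\sum_{v\notin e}p_v^2+\sum_{i\in\mathcal Z_e}z_i^2.
\end{equation}
Let $p^0$ be the vector equal to $1/2$ at the two ends of $e_{\rm in}$ and to zero elsewhere.

\begin{lem}\label{lem-stab}
There is $\kappa_0>0$, depending only on the counter graph, with the following property. Let $\Lambda\ge1$ and $0<T\le\Lambda$. Let $u:[0,T]\to[0,1]^E$ be measurable with $\sum_eu_e=1$, and let $(p,z)$ solve \eqref{sys2} with $p(0)=p^0$ and $z(0)=c\in\Z^k$. If
\[
p_\acc(T)\ge\frac12\quad\mbox{and}\quad\int_0^T\sum_eu_eq_e(p,z)\,dt\le\kappa_0\Lambda^{-5},
\]
then $c$ is accepted.
\end{lem}

\begin{proof}
All constants below depend only on the graph. Set
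\[
\eta:=\int_0^T\sum_eu_e\Big(\sum_{v\notin e}|p_v|+\sum_{i\in\mathcal Z_e}|z_i|\Big)dt,\qquad\sigma:=2\sqrt\eta.
\]
The Cauchy--Schwarz inequality gives $\eta\le C\kappa_0^{1/2}\Lambda^{-2}$. So $\Lambda\sigma$ is as small as we wish, and $\eta\le\sigma$. We call the integral of $u_e$ over an interval the \emph{flow} of $e$ on that interval. We use three facts.
\begin{enumerate}[(F1)]
\item $\sum_vp_v=1$, $|p_v'|\le1$, and $|z_i'|\le1$.
\item If $p_b\ge1/4$ on an interval, then the edges not containing $b$ have total flow at most $4\eta$ there.
\item At every time there is an edge $e$ with $\sum_{v\notin e}|p_v|\le\sigma$.
\end{enumerate}
The first two are immediate. For the third, the function $D=\min_e\sum_{v\notin e}|p_v|$ is $2$-Lipschitz, vanishes at $0$, and has integral at most $\eta$. Hence $D^2/4\le\eta$.

\emph{Step 1: the walk.} We construct times $0=t_0<t_1<\cdots$ and a walk $e_0=e_{\rm in},e_1,\dots$ such that, if $e_n$ goes from $a$ to $b$, then
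\begin{equation}\label{mid}
p_b(t_n)=\frac12,\qquad\sum_{v\notin e_n}|p_v(t_n)|\le\sigma,\qquad\Big|p_a(t_n)-\frac12\Big|\le\sigma.
\end{equation}
This holds for $n=0$. Suppose it holds for some $n$ with $e_n\ne e_\acc$. Let $t_{n+1}$ be the first later time at which $p_v=1/2$ for some $v\notin\{a,b\}$. It exists because $p_\acc(T)\ge1/2$, and (F1) gives $t_{n+1}-t_n\ge1/4$.

We claim that $p_b>1/4$ on $[t_n,t_{n+1}]$. Otherwise, let $t$ be the first time in this interval with $p_b(t)=1/4$. No edge entering $a$ contains $b$, so (F2) gives $p_a(t)\le1/2+\sigma+4\eta$. The coordinates other than $p_a$ are at most $1/2$ at time $t$. On the other hand, the edge in (F3) must contain $b$, and then the coordinate at its other end is at least $3/4-\sigma$. This contradiction proves the claim.

At time $t_{n+1}$, the edge in (F3) therefore joins $b$ and $v$. Call it $e_{n+1}$. Over $[t_n,t_{n+1}]$, the coordinate $p_a$ changes by $-1/2+O(\sigma)$, the coordinate $p_v$ by $1/2+O(\sigma)$, and every $p_w$ with $w\notin\{a,b,v\}$ by $O(\sigma)$. By (F2), for a neighbor $w$ of $b$ the change of $p_w$ equals, up to $4\eta$, the flow of the edge between $b$ and $w$. The sign is positive if that edge leaves $b$, and negative otherwise. Hence $e_{n+1}$ goes from $b$ to $v$, and \eqref{mid} holds for $n+1$. We also see that $e_n$ and $e_{n+1}$ have flow $1/2+O(\sigma)$ on this interval, and that every other edge has flow $O(\sigma)$.

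Since $n\le4\Lambda$, the construction stops, and it can only stop at $e_\acc$.

\emph{Step 2: the counters.} Summing the flows and using $\delta_{e_0}=0$, we find
\[
\Big|z(t_n)-c^n-\frac12\delta_{e_n}\Big|_\infty\le Cn\sigma\le\frac14.
\]
Suppose that $c_i^n\ne0$ for some $n\ge1$ and $i\in\mathcal Z_{e_n}$. The $i$th entry of $\delta_{e_n}$ is zero, so $|z_i|\ge1/2$ on $[t_n-1/8,t_n]$. On this interval $p\ge1/4$ at both ends of $e_n$, and every other edge misses one of these ends. By (F2), the flow of $e_n$ there is at least $1/8-8\eta\ge1/10$. Then $\eta\ge1/20$, which is false for small $\kappa_0$. Thus the walk accepts $c$.
\end{proof}

\section{Complexity results for the general case}\label{sec-6}

\begin{lem}\label{lem-gap}
For every $L\in\NL$ there are $\kappa\in\N$ and a polynomial problem, with $f=Bu$ and $g$ independent of $t$, such that the following holds. For $w\in\{0,1\}^*$, $\ep=2^{-\kappa(|w|+1)}$ and $x_0=(\ep p^0,\ep c(w),\ep^9)$,
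\[
j_*(x_0)\le-\ep^{10}\quad\mbox{if }w\in L,\qquad j_*(x_0)\ge-\tfrac12\ep^{10}\quad\mbox{if }w\notin L.
\]
One can take $g$ cubic and affine in $u$, or quadratic.
\end{lem}

\begin{proof}
Take the graph and $\kappa$ from Lemma \ref{lem-count}. Enlarge $\kappa$ so that $2^{-\kappa}\le\frac12\kappa_0|E|^{-5}$. The state is $(p,z,\rho)$, with the dynamics \eqref{sys2} and $\rho'=0$. Let $U=[0,1]^E$ and
\[
g=\sum_eu_eq_e(p,z)-\rho\,u_{e_\acc}.
\]

If $w\in L$, use the first edge of the accepting walk at unit speed for a time $\ep/2$, and each later edge for a time $\ep$. Afterwards set $u=0$. This takes time at most $1$, and all coordinates stay in $[-1,1]$. The terms $u_eq_e$ vanish, and the cost is $-\ep^{10}$.

Let $w\notin L$ and $u\in\U_{ad}$. If $p_\acc(1)=\int_0^1u_{e_\acc}\,dt<\ep/2$, then $j(u)\ge-\ep^{10}/2$. Otherwise, divide $(p,z)$ by $\ep$ and take $\ep^{-1}\int_0^t\sum_eu_e\,ds$ as the new time. The primitives of the $u_e/\ep$ are nondecreasing Lipschitz functions of the new time, and their derivatives sum to one. So Lemma \ref{lem-stab} applies with $\Lambda=|E|/\ep$. Since $c(w)$ is not accepted, it gives
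\[
\int_0^1\sum_eu_eq_e\,dt>\ep^3\kappa_0\Lambda^{-5}\ge2\ep^9.
\]
The last term of $g$ contributes at least $-\ep^9$, so $j(u)\ge0$.

To make $g$ quadratic, replace each monomial $u_ex_i^2$ in $\sum_eu_eq_e$ by
\[
(x_i-v^++v^-)^2+u_e(v^++v^-),
\]
with two new controls $v^\pm\in[0,1]$ that do not enter the dynamics. If $u_ex_i=0$ and $|x_i|\le1$, this expression vanishes when $v^\pm$ are the positive and negative parts of $x_i$. In general it is at least $\frac12u_ex_i^2$, because $u_e\le1$ and $(v^+-v^-)^2\le v^++v^-$. Hence both bounds remain valid.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2}]
Lemma \ref{lem-upper} reduces the value of any polynomial problem to $O(n)$ queries of length $O(n)$ to a language in $\NL$. Each query can be answered in time $2^{O(n)}$, which gives a positive order. It can be answered in polynomial time if $\PP=\PS$. Under the condition on $\NL$ in (iii), it can be answered in time $O(2^{\delta n})$ for any $\delta>0$. This proves all the existence statements.

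For the other directions, apply Lemma \ref{lem-gap} and take $n=10\kappa(|w|+1)+3$, so that $2^{-n}=\ep^{10}/8$. The point $x_0$ lies in $[-1,1]^d\cap2^{-n}\Z^d$ and can be written down in polynomial time. Any number within $2^{-n}$ of $j_*(x_0)$ is less than $-\frac34\ep^{10}$ exactly when $w\in L$. Since $n=O(|w|+1)$, value algorithms of every order decide $L$ in time $O(2^{\delta|w|})$ for every $\delta>0$. This completes (iii).

Let (D) be the problem associated with a $\PS$-complete language $L\in\NL$. An exponentially convergent value algorithm then decides $L$ in polynomial time, which completes (i). Under the hypothesis of (ii), $w\in L$ if and only if $J(n,x_0,\sigma)<-\frac34\ep^{10}$ for some $\sigma$. Thus $L\in\NP$, and (ii) follows.
\end{proof}

\section{Complexity results for the convex case}\label{sec-7}

We use the theorem of Manders and Adleman \cite{MA}, see also \cite[Problem AN1]{GJ}. Given positive integers $a,b,c$ in binary, it is $\NP$-complete to decide whether
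\begin{equation}\label{cong}
k^2\equiv a\pmod b\quad\mbox{for some integer }k\mbox{ with }0<k<c.
\end{equation}
The first term of $g$ in \eqref{cvx} makes the state oscillate rapidly. The second detects whether the two oscillations ever peak together.

\begin{proof}[Proof of Theorem \ref{thm-3}]
We may assume $c\ge2$. Let $M=\max\{a,b,c,200\}$, and define
\[
s(t)=\frac12+(c-1)t,\qquad\varphi_1=2\pi s,\qquad\varphi_2=\frac{2\pi(s^2-a)}b,\qquad S=\cos\varphi_1+\cos\varphi_2.
\]
Each $\varphi_l'$ is an affine function of $t$ with nonnegative coefficients, and $\varphi_l'\le4\pi M^2$ on $[0,1]$. For the moment we allow real parameters, and choose
\[
\ep=M^{-3},\quad\mu_l+\nu_lt=\ep\varphi_l'(t),\quad\vartheta=\ep\Big(2-\frac1{2M^2}\Big),\quad\gamma=0,\quad x_l(0)=\ep e^{i\varphi_l(0)}.
\]
All parameters lie in $[0,1]$. The functions $x_l^*=\ep e^{i\varphi_l}$ satisfy $|(x_l^*)'|\le1$, and they make the first term of $g$ vanish.

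Suppose that \eqref{cong} fails. Given $t$, choose an integer $k$ with $0<k<c$ and $|s-k|\le1/2$. If $|s-k|<1/(4M)$, then $|s^2-k^2|\le1/2$, so $(s^2-a)/b$ has distance at least $1/(2b)$ from $\Z$. In every case, one of the numbers $s$ and $(s^2-a)/b$ has distance at least $1/(4M)$ from $\Z$. Since $\cos2\pi\lambda\le1-8\operatorname{dist}(\lambda,\Z)^2$, we get $S\le2-1/(2M^2)$. Thus $v=\vartheta-\ep S$ takes values in $[0,1]$, and the optimal value is $0$.

Suppose that \eqref{cong} holds. Then $S=2$ somewhere in $[0,1]$. As $|S'|\le8\pi M^2$, we have $S\ge2-1/(4M^2)$ on a subinterval of length $1/(32\pi M^4)\ge M^{-5}$. Assume that some control has cost at most $M^{-18}$. From
\[
\big(e^{-i\varphi_l}x_l\big)'=\ep^{-1}e^{-i\varphi_l}\big(\ep u_l-i(\mu_l+\nu_lt)x_l\big)
\]
we obtain $|x_l-x_l^*|\le\ep^{-1}M^{-9}=M^{-6}$ on $[0,1]$. On the subinterval above, it follows that
\[
\operatorname{Re}(x_1+x_2)+v-\vartheta\ge\frac{\ep}{4M^2}-2M^{-6}\ge\frac18M^{-5}.
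\]
The cost is then at least $M^{-15}/64>M^{-18}$, a contradiction. So the optimal value is at least $M^{-18}$.

The optimal value is a Lipschitz function of the parameters and the initial state, with an absolute constant. Our data can be computed to $n$ digits in time polynomial in $n+\log M$. Round them to multiples of $2^{-n}$, and replace $\gamma=0$ by $\gamma=2^{-n}$. For a suitable $n=O(\log M)$, the resulting change in the value plus the error of the algorithm is less than $M^{-18}/3$. Hence \eqref{cong} is decided in polynomial time.

Finally, let $\gamma>0$. Then $j$ is strongly convex, so there is a unique optimal control and (H1) holds. By the minimum principle, $\bar u(t)$ minimizes over $U$ a quadratic function with a constant positive definite Hessian, whose linear part is Lipschitz in $t$. So $\bar u$ is Lipschitz, and (H2) holds.
\end{proof}

\appendix

\section{Approximation of the optimal value in linear space}\label{app-a}

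\begin{lem}\label{lem-upper}
For every polynomial problem there are a language $L_*\in\NL$ and a value algorithm whose work is $n^{O(1)}$, apart from $O(n)$ queries of length $O(n)$ about membership in $L_*$.
\end{lem}

\begin{proof}
Adjoin the time and the accumulated cost to the state, and write the resulting system in $\R^{d+2}$ as $X'=F(X,u)$. Let $H=2^{-\nu}$ be small, and let $U_H$ be the grid that divides each side of $U$ into $1/H$ equal parts. A \emph{grid control} takes values in $U_H$ and is constant on each interval of the uniform mesh of size $H^2$.

Let $u\in\U_{ad}$ have the trajectory $X$. By Carath\'eodory's theorem, the mean of $F(X(iH),u(t))$ over $[iH,(i+1)H]$ is a convex combination of at most $d+3$ points of $F(X(iH),U)$. Round the corresponding control values to $U_H$, and the weights to multiples of $H$ with sum one. Using these values one after another on the interval gives a grid control for which the mean changes by $O(H)$. If $\tilde X$ is its trajectory and $d_i=|X(iH)-\tilde X(iH)|$, then $d_{i+1}\le(1+CH)d_i+CH^2$. Hence the two costs differ by $O(H)$.

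For a grid control, apply the explicit Euler method with step $H^2$, rounding the state to multiples of $H^3$ after each step. For small $H$ the iterates stay bounded, and the error is $O(H)$. Thus the smallest computed cost $w_\nu(x_0)$ over all grid controls satisfies $|w_\nu(x_0)-j_*(x_0)|\le CH$.

Let $L_*$ encode the triples $(\nu,x_0,\lambda)$ with $w_\nu(x_0)\le\lambda$. Here $\nu$ is large and written in unary, and $\lambda$ and the entries of $x_0\in[-1,1]^d$ are multiples of $H^3$. A nondeterministic machine can guess the control values one at a time, storing only the current Euler iterate. Hence $L_*\in\NL$. Taking $\nu=n+O(1)$ and bisecting in $\lambda$ proves the lemma.
\end{proof}

\section{Construction of the counter graph}\label{app-b}

\begin{proof}[Proof of Lemma \ref{lem-count}]
We follow the classical simulation of \cite{Min,FMR}. Take a nondeterministic one-tape machine accepting $L$ in space $O(n)$, where $n=|w|+1$. A shortest accepting computation repeats no configuration, so it has $2^{O(n)}$ steps. Store the parts of the tape to the left and to the right of the head as the digits of two integers of size $2^{O(n)}$. A step of the machine amounts to multiplications and divisions with remainder by the base. With auxiliary counters, these take $2^{O(n)}$ increases, decreases and branchings on zero. The same bound holds for converting the input $c(w)$ to this form.

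The counters of a counter graph range over $\Z$, and an edge can only test for equality to zero. It remains to realize the branch ``if $c_i\ge1$, decrease $c_i$''. Use an extra counter $c_k$, which is zero between instructions, and proceed as follows.
\begin{enumerate}[(1)]
\item Decrease $c_i$.
\item Any number of times, decrease $c_i$ and increase $c_k$. Then test $c_i=0$.
\item Any number of times, increase $c_i$ and decrease $c_k$. Then test $c_k=0$.
\end{enumerate}
This can be completed exactly when $c_i\ge1$ initially. In that case its only effect is to decrease $c_i$ by one, and it takes $O(c_i)$ steps.

Finally, put tests and updates on separate edges, and subdivide edges to remove loops and multiple connections. Adding $e_{\rm in}$ and $e_\acc$ gives the required graph, with accepting walks of length $2^{O(n)}$.
\end{proof}

\end{document}
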